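# On the complexity of inner independence systems and inner matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries, Raach, and Vohra (2025) showed that the worst-case guarantee of the greedy algorithm can improve when an independence system is replaced by an inner independence system, and that the best such system can beat every inner matroid. We ask how hard it is to recognize either effect. The input is the explicit list of circuits, and there is no prior knowledge about the optimum. Deciding whether some inner independence system beats plain greedy is EXPTIME-complete, even if all circuits have at most three elements. If all circuits have two elements, none ever does. Deciding whether some inner matroid matches the best inner independence system is NEXPTIME-complete when circuits of any size are allowed. Consequently, Milgrom's substitutability index has no integer programming formulation that can be constructed in polynomial time. Moreover, there is an explicit sequence of systems on which inner approximation helps, but no improving choice of inner systems has a polynomial-time independence oracle. These consequences need no unproved assumption. The hardness results concern exact comparisons, not constant-factor approximation.

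**KEYWORDS**
computational complexity, greedy algorithm, independence systems, inner approximation, matroids

## 1 | INTRODUCTION

The worst-case guarantee of the greedy algorithm on an independence system $(E,\mathcal I)$ is its rank-quotient $q(\mathcal I)$ (Jenkyns, 1976; Korte & Hausmann, 1978). Milgrom (2017) proposed running greedy on a matroid contained in $\mathcal I$ instead, and de Vries et al. (2025) admitted any independence system contained in $\mathcal I$. Write $\mu^*(\mathcal I)$ and $\omega^*(\mathcal I)$ for the best guarantees attainable in these two ways. Then

$$q(\mathcal I)\le\omega^*(\mathcal I)\qquad\text{and}\qquad\mu^*(\mathcal I)\le\omega^*(\mathcal I).$$

De Vries et al. show that both inequalities can be strict, and conjecture that the second is tight for knapsack systems.

Can one tell, for a given system, whether these inequalities are tight? We settle the complexity of both questions for systems given by their circuits. The first is EXPTIME-complete, already for circuits of size at most three. The second is NEXPTIME-complete. For comparison, testing $q(\mathcal I)\ge c$ is in coNP. The input is not compressed: it is an ordinary list of constraints of the form "not all of these elements".

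The closest earlier work is de Vries and Vohra (2020). They compute the substitutability index $\mu^*$ by an integer program of exponential size and ask how a good inner matroid could be found more easily. We know of no earlier complexity classification for $\mu^*$ or $\omega^*$.

Our algorithm for $\omega^*$ resembles the $k$-consistency procedure for constraint satisfaction. The associated existential pebble game is EXPTIME-complete (Kolaitis & Panttaja, 2003; see also Berkholz, 2013). That analogy suggested the first result, although we do not reduce from the game. Related online selection games on graphs are PSPACE-complete (Fuchs et al., 2022). The main tool for the second result is a matroid construction that forces exponentially many prescribed sets to be dependent by means of polynomially many circuits.

### 1.1 | A motivating example

Inner approximation removes sets on which greedy stops too early. The difficulty is that one removal can create another such set.

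**Example 1.** Let $E=\{a_1,a_2,a_3\}\cup D\cup D'$ with $|D|=4$ and $|D'|=3$. The circuits are $\{a_1,a_2,d\}$ for $d\in D$ and $\{a_1,a_2,a_3,d'\}$ for $d'\in D'$. The rank is 9 and $q(\mathcal I)=1/3$. The only set responsible for this ratio is the basis $\{a_1,a_2,a_3\}$.

Removing that basis gains nothing. Greedy may now stop at $\{a_1,a_2\}$ inside $\{a_1,a_2,a_3\}\cup D$, which has rank 6. If we also remove $\{a_1,a_2\}$ and its supersets, the guarantee rises to $1/2$.

We will show that such cascades can carry out exponential-time computations.

### 1.2 | Outline of the paper

Section 2 gives an exponential-time algorithm for a best inner independence system. Section 3 treats the comparison with plain greedy, and Section 4 the comparison with inner matroids. Section 5 draws consequences for oracles and integer programs, and Section 6 lists what remains open. One matroid verification is deferred to the appendix.

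## 2 | FINDING A BEST INNER INDEPENDENCE SYSTEM

Throughout, $(E,\mathcal I)$ is a normal independence system, so all singletons are independent. Its rank function is $r$, and $n=|E|$. We write $S+e$ for $S\cup\{e\}$.

> **Definition.** An **inner independence system** is a nonempty downward closed family $\mathcal J\subseteq\mathcal I$. Let $l_{\mathcal J}(S)$ be the least size of a maximal member of $\mathcal J$ inside $S$, and put
> $$\omega(\mathcal J):=\min_{\emptyset\ne S\subseteq E}\frac{l_{\mathcal J}(S)}{r(S)}.$$
> The maximum of $\omega$ over all inner independence systems is $\omega^*(\mathcal I)$. Its maximum over those that are matroids is $\mu^*(\mathcal I)$.

This is the generalized rank-quotient of de Vries et al. (2025) with zero prior knowledge. By their Theorem 2, it is the worst-case ratio of greedy on $\mathcal J$ to the optimum on $\mathcal I$. We have $\omega(\mathcal I)=q(\mathcal I)$, and $\omega(\mathcal J)>0$ exactly when $\mathcal J$ is normal. By their Theorem 7, an inner matroid $\mathcal M$ satisfies

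$$\omega(\mathcal M)=\min_{\emptyset\neq I\in\mathcal I}\frac{r_{\mathcal M}(I)}{|I|}.\tag{1}$$

We describe systems by lists of **forbidden sets**: a set is independent if it contains none of them. The minimal forbidden sets are the circuits, so such a list yields the list of circuits in polynomial time.

> **Definition.** The **span** of $J\in\mathcal J$ is $\operatorname{sp}_{\mathcal J}(J):=J\cup\{e\in E:J+e\notin\mathcal J\}$.

**Lemma 2.** *For $c>0$, we have $\omega(\mathcal J)\ge c$ if and only if $|J|\ge c\cdot r(\operatorname{sp}_{\mathcal J}(J))$ for all $J\in\mathcal J$.*

*Proof.* A set $J\in\mathcal J$ is maximal inside $S$ exactly when $J\subseteq S\subseteq\operatorname{sp}_{\mathcal J}(J)$, and $r$ is monotone. ∎

**Algorithm 1.** Peeling at threshold $c>0$

1. Set $\mathcal J=\mathcal I$.
2. While some $J\in\mathcal J$ has $|J|<c\cdot r(\operatorname{sp}_{\mathcal J}(J))$, delete $J$ and its supersets from $\mathcal J$.
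3. Return $\mathcal J$.

**Theorem 3.** *If $c>\omega^*(\mathcal I)$, Algorithm 1 returns the empty family. Otherwise it returns an inner independence system with $\omega\ge c$ that contains every other such system. Hence there is a unique largest best inner independence system, and it can be found with $2^{O(n)}$ steps and oracle calls.*

*Proof.* A nonempty output has $\omega\ge c$ by Lemma 2. Suppose that $\omega(\mathcal J')\ge c$ and that $\mathcal J'$ is contained in the current family $\mathcal J$. Every $J\in\mathcal J'$ has $\operatorname{sp}_{\mathcal J}(J)\subseteq\operatorname{sp}_{\mathcal J'}(J)$. So the set chosen in Step 2 is not in $\mathcal J'$, and neither are its supersets. Thus $\mathcal J'$ survives to the end. There are at most $2^n$ iterations, and it suffices to try $c=a/b$ with $1\le a\le b\le n$. ∎

For stable sets of graphs, peeling never helps. The reason is the star argument known from online stable set problems (see, e.g., De et al., 2021).

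**Proposition 4.** *If all circuits have two elements, then $\omega^*(\mathcal I)=q(\mathcal I)$.*

*Proof.* Let $\sigma=\max_e r(\operatorname{sp}_{\mathcal I}(\{e\}))$. The span of $J$ in $\mathcal I$ is the union of the spans of its elements, so $q(\mathcal I)\ge1/\sigma$. A normal inner system $\mathcal J$ has $\operatorname{sp}_{\mathcal J}(\{e\})\supseteq\operatorname{sp}_{\mathcal I}(\{e\})$ for all $e$, so $\omega(\mathcal J)\le1/\sigma$. ∎

## 3 | COMPARISON TO THE PLAIN GREEDY ALGORITHM

**Theorem 5.** *For normal independence systems given by their circuits, it is EXPTIME-complete to decide whether $\omega^*(\mathcal I)>q(\mathcal I)$. The same holds for deciding whether $\omega^*(\mathcal I)\ge c$ for a given rational $c$. Both statements remain true if all circuits have at most three elements.*

Membership follows from Theorem 3. To avoid a clash of terms, we call Boolean circuits *networks*. Both of our reductions use the following variant of Karp's (1972) graph.

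> **Definition.** For a CNF formula $\Phi$, the graph $\Gamma(\Phi)$ has a vertex for each literal and a further vertex for each occurrence of a literal in a clause. The two literals of a variable form a **cell**, and so do the occurrences in one clause. Each cell is a clique, and each occurrence is also adjacent to the complementary literal. A stable set is **full** if it meets every cell.

The literal vertices of a full stable set form a satisfying assignment, and every satisfying assignment arises in this way. We also use the fact that a network can be converted in polynomial time into a CNF formula with auxiliary variables, whose satisfying assignments restrict to exactly the accepted inputs (Tseitin, 1968).

### 3.1 | Path systems and barriers

> **Definition.** A **path system** has node set $\{0,1\}^m$ with $m\ge1$, a target node $t$, a nonempty set of sources, and a set of triples of nodes. Sources and triples are recognized by given networks. A set of nodes is **closed** if it contains all sources and, for each triple $(u,v,w)$, contains $u$ whenever it contains $v$ and $w$. A node is **accessible** if it lies in every closed set.

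Deciding whether $t$ is accessible is EXPTIME-hard, because EXPTIME equals alternating polynomial space (Chandra et al., 1981). Indeed, take configurations as nodes and accepting configurations as sources. Use the triple $(u,v,w)$ if $u$ is universal with successors $v,w$, and $(u,v,v)$ if $u$ is existential with a successor $v$.

Fix a path system. Let $R=\{1,2,3\}\times\{1,\dots,m\}\times\{0,1\}$, and call its elements *symbols*. A node $u$ has three encodings $u^i=\{(i,j,u_j):1\le j\le m\}$. For $X\subseteq R$ put

$$\operatorname{nodes}(X)=\{u:u^i\subseteq X\text{ for some }i\}.$$

Call $X$ *consistent* if it never contains both $(i,j,0)$ and $(i,j,1)$.

> **Definition.** A **rule** is a pair $(X,B)$ of disjoint subsets of $R$, with $X\cup B$ consistent, of one of three kinds:
>
> (R1) $X=u^1\cup u^2\cup u^3$ for a source $u$, and $B=\emptyset$.
>
> (R2) $X\cup B=u^i\cup v^{i'}\cup w^{i''}$ for a triple $(u,v,w)$ and $\{i,i',i''\}=\{1,2,3\}$, where $B$ consists of one symbol of $v^{i'}$ and one of $w^{i''}$.
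>
> (R3) $B=\{b\}$ and $\operatorname{nodes}(X+b)\subseteq\operatorname{nodes}(X)\cup\{t\}$.
>
> A **barrier** is an upward closed family $\mathcal T\subseteq2^R$ with $\emptyset\notin\mathcal T$ that has the following property: if $(X,B)$ is a rule and $X+b\in\mathcal T$ for all $b\in B$, then $X\in\mathcal T$.

Rules can be recognized in polynomial time. Every rule has $|X|\le3m$, with equality for (R1).

**Lemma 6.** *If $\mathcal T$ is a barrier, then $K=\{u:u^1,u^2,u^3\in\mathcal T\}$ is closed and omits $t$. Conversely, if $t$ is not accessible, a barrier exists.*

*Proof.* By (R3), we may delete symbols one at a time from a consistent member of $\mathcal T$ and stay in $\mathcal T$, provided that no node other than $t$ is lost. With (R1), this puts every source in $K$.

Let $(u,v,w)$ be a triple with $v,w\in K$, and let $(X,B)$ be a corresponding rule (R2). Each $X+b$ contains $v^{i'}$ or $w^{i''}$, so $X\in\mathcal T$. Since $\operatorname{nodes}(X)=\{u\}$, deleting symbols gives $u^i\in\mathcal T$. This works for each $i$, so $u\in K$. Finally, if $t\in K$, deleting all symbols of $t^1$ gives $\emptyset\in\mathcal T$, which is excluded.

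For the converse, let $\mathcal T$ consist of all $X$ such that $\operatorname{nodes}(X)$ contains an accessible node. This family is upward closed, omits $\emptyset$, and respects (R1). It respects (R3) because $t$ is not accessible. In (R2), the two sets $X+b$ have node sets $\{u,v\}$ and $\{u,w\}$. If both contain an accessible node, then $u$ is accessible. ∎

### 3.2 | The independence system

Construct a CNF formula $\Phi$ with variables $x_e,y_e$ for $e\in R$ and auxiliary variables, such that the characteristic vectors $x,y$ of $X,B$ extend to a satisfying assignment exactly when $(X,B)$ is a rule. Let $\Gamma=\Gamma(\Phi)$ have $g$ cells, and put $L=g+2$. **We identify each symbol $e$ with the literal vertex $y_e$.**

The ground set $E$ consists of the vertices of $\Gamma$, an element $z$, a set $P_z$ of three elements, and a set $P_e$ of $L$ elements for each $e\in R$. Fix some $p_e\in P_e$. The forbidden sets are:

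- (F1) the edges of $\Gamma$;
- (F2) $\{z,w\}$, where $w\in P_z$ or $w$ is a vertex of $\Gamma$ other than the vertices $x_e$ and $y_e$, $e\in R$;
- (F3) $\{e,x_e\}$ and $\{\neg x_e,p_e\}$ for $e\in R$;
- (F4) $\{z,e,p\}$ for $e\in R$ and $p\in P_e$.

Note that $R+z$ is independent. For an upward closed family $\mathcal T\subseteq2^R$ with $\emptyset\notin\mathcal T$, define the normal inner independence system

$$\mathcal J_{\mathcal T}=\{J\in\mathcal I: z\notin J\text{ or }J\cap R\notin\mathcal T\}.$$

The next lemma shows that a span has rank more than $L|J|$ only when a rule applies.

**Lemma 7.**

(a) *Let $\mathcal J$ be an inner independence system and $(X,B)$ a rule. If $J=X+z\in\mathcal J$ and $J+b\notin\mathcal J$ for all $b\in B$, then $r(\operatorname{sp}_{\mathcal J}(J))\ge L|J|+1$.*

(b) *Every $J\in\mathcal J_{\mathcal T}$ satisfies $r(\operatorname{sp}_{\mathcal J_{\mathcal T}}(J))\le L|J|+1$. Equality implies that $J=X+z$ for a rule $(X,B)$ with $X+b\in\mathcal T$ for all $b\in B$.*

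*Proof.* (a) Let $S$ be a full stable set of $\Gamma$ that encodes $(X,B)$, and put

$$I=S\cup P_z\cup\bigcup_{e\in X}P_e.$$

The set $I$ omits $z$. It contains no pair (F3), because $X\cap B=\emptyset$ and because $\neg x_e\in S$ only for $e\notin X$. Hence $I$ is independent. The symbols in $S$ are those of $B$, and they lie in the span by assumption. Every other element of $I$ completes a forbidden set with $J$. Finally, $|I|=g+3+L|X|=L|J|+1$.

(b) The span of $\emptyset$ is empty, so let $J\neq\emptyset$, and let $I$ be an independent subset of its span. Then $I$ has at most $g$ vertices of $\Gamma$. An element outside $R+z$ is in the span only if it belongs to $J$ or completes a forbidden set with $J$.

Suppose that $z\notin J$. An element of $P_z$ or of some $P_e$ is then in the span only if it belongs to $J$, or if it is $p_e$ and $\neg x_e\in J$. Thus $|I|\le g+1+|J|\le L|J|$.

Suppose that $z\in J$. Put $X=J\cap R$ and $d=|J\setminus(R+z)|$. The set $I$ has at most three elements of $P_z+z$. As before, the span has at most $d$ elements in the sets $P_e$ with $e\notin X$. Therefore

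$$|I|\le g+3+L|X|+d=L|J|+1-(L-1)d.$$

If $|I|=L|J|+1$, then $J=X+z$, the set $I$ includes $P_e$ for every $e\in X$, and $I$ includes a full stable set. That stable set encodes some rule $(X',B)$.

For $e\in X$ we have $p_e\in I$, so $\neg x_e\notin I$ and $e\in X'$. For $e\notin X$ the vertex $x_e$ is not in the span, so $e\notin X'$. Hence $X'=X$. Each $b\in B$ lies in the span but not in $J$. Since $J+b\in\mathcal I$, this means that $X+b\in\mathcal T$. ∎

*Proof of Theorem 5.* Apply Lemma 7(b) with $\mathcal T=\emptyset$, so that $\mathcal J_{\mathcal T}=\mathcal I$. Equality can then occur only for rules (R1), and by Lemma 7(a) it does occur for them. Lemma 2 gives

$$q(\mathcal I)=\frac{3m+1}{L(3m+1)+1}<\frac1L.$$

If $t$ is not accessible, take a barrier $\mathcal T$. Equality in Lemma 7(b) would force $X\in\mathcal T$, contrary to $X+z\in\mathcal J_{\mathcal T}$. Hence $\omega(\mathcal J_{\mathcal T})\ge1/L$.

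Conversely, let $\omega(\mathcal J)>q(\mathcal I)$. We claim that

$$\{X\subseteq R:X+z\notin\mathcal J\}\text{ is a barrier.}\tag{2}$$

This family is upward closed, and it omits $\emptyset$ because $\mathcal J$ is normal. If it violated a rule $(X,B)$, then Lemma 7(a) with $J=X+z$ and $|J|\le3m+1$ would give

$$\omega(\mathcal J)\le\frac{|J|}{L|J|+1}\le q(\mathcal I).$$

This proves (2), and Lemma 6 shows that $t$ is not accessible.

So each of the conditions $\omega^*(\mathcal I)>q(\mathcal I)$ and $\omega^*(\mathcal I)\ge1/L$ is equivalent to the inaccessibility of $t$. The construction takes polynomial time, and EXPTIME is closed under complement. ∎

## 4 | COMPARISON TO INNER MATROIDS

Theorem 3 rests on the fact that a union of good inner independence systems is good. Matroids are not closed under taking the union of their families of independent sets, and the complexity rises.

**Theorem 8.** *For normal independence systems given by their circuits, it is NEXPTIME-complete to decide whether $\mu^*(\mathcal I)=\omega^*(\mathcal I)$. The same holds for deciding whether $\mu^*(\mathcal I)\ge c$ for a given rational $c$.*

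For membership, compute $\omega^*$ by Theorem 3, guess the table of an inner matroid, and check it. The hardness proof has three steps. We first show that the approximation guarantee can force exponentially many sets to be independent. We then encode graph coloring by requiring exponentially many sets to be dependent. Finally, we convert requirements of the second kind into requirements of the first.

### 4.1 | Forcing independence

> **Definition.** A **specification** consists of a finite set $Q$, a list $\mathcal D$ of subsets of $Q$ of size at least two, and a list of graphs whose vertex sets are subsets of $Q$ and together cover $Q$. A **solution** is a matroid on $Q$ in which every member of $\mathcal D$ is dependent and every stable set of every listed graph is independent.

**Lemma 9.** *From a specification one can construct in polynomial time the circuits of a normal independence system $\mathcal I$ and the number $c=\omega^*(\mathcal I)$, such that $\mu^*(\mathcal I)=c$ if and only if the specification has a solution.*

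*Proof.* Take disjoint copies of the listed graphs, and join all pairs of vertices from different copies. Call the resulting graph $G$ and its vertex set $W$. The natural map $\lambda:W\to Q$ is onto, and it is injective on every stable set of $G$. Put

$$\nu=|Q|+|W|,\qquad L=\nu^2,\qquad c=\frac1{L+\nu}.$$

Let $E_0=Q\cup(W\times\{1,\dots,L\})$, and call $(w,i)$ a *clone* of $w$. Extend $\lambda$ to $E_0$ by the identity on $Q$ and by $\lambda(w,i)=\lambda(w)$. Define $\mathcal I_0$ by forbidding:

- the members of $\mathcal D$;
- the pairs $\{\lambda(w),(w,i)\}$;
- any two clones of $w$ together with one clone of a neighbor of $w$.

For $I\in\mathcal I_0$, let $H(I)$ be the set of vertices with at least two clones in $I$. This set is stable, and $|I|\le L|H(I)|+\nu$. Hence

$$c|I|\le\max\{|H(I)|,1\}.\tag{3}$$

*An inner independence system attains $c$.* The system $\mathcal J=\{J\in\mathcal I_0:H(J)=\emptyset\}$ is normal. A clone of $w$ is in the span of $J\in\mathcal J$ only if $J$ contains $\lambda(w)$ or a clone of $w$. So every independent subset $I$ of the span has $\lambda(H(I))\subseteq\lambda(J)$, whence $|H(I)|\le|J|$. By (3) and Lemma 2, $\omega(\mathcal J)\ge c$.

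*A solution gives an inner matroid that attains $c$.* A solution $M$ has no loops. Make each clone of $w$ parallel to $\lambda(w)$. Every forbidden set is dependent in this extension, so it is an inner matroid. Each nonempty $I\in\mathcal I_0$ has rank at least $\max\{|H(I)|,1\}$ in it. Now apply (1) and (3).

*An inner matroid that attains $c$ gives a solution.* Such a matroid $M$ has no loops, so each clone of $w$ is parallel to $\lambda(w)$. For a stable set $S$ of $G$, the set of all clones of its vertices belongs to $\mathcal I_0$. By (1),

$$r_M(\lambda(S))\ge cL|S|=|S|-\frac{|S|}{\nu+1}>|S|-1.$$

Hence $\lambda(S)$ is independent, and the restriction of $M$ to $Q$ is a solution.

To obtain $\mathcal I$, take the direct sum of $\mathcal I_0$ with the stable sets of a star with $1/c$ leaves. The span of the center shows that $\omega^*(\mathcal I)\le c$. On the star, the uniform matroid of rank one attains $c$. Spans and ranks add over direct sums, so the three statements above carry over to $\mathcal I$. ∎

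### 4.2 | Colorings as matroids

Let $\Delta$ be a graph on $\{0,1\}^m$ whose adjacency relation is given by a network. Deciding whether $\Delta$ is 3-colorable is NEXPTIME-complete (Papadimitriou & Yannakakis, 1986).

A *half-edge* is a triple $h=(u_0,u_1,b)$, where $u_0u_1$ is an edge and $b\in\{0,1\}$. It *sits at* the vertex $u_b$. Its *address* is the string $u_0u_1u_0u_1$ of length $4m$. Distinct addresses differ in at least two positions.

Construct a CNF formula $\Phi$ with three groups of variables, together with auxiliary variables. Group $i$ has $4m$ address variables and a variable $\beta_i$ for the bit $b$. The satisfying assignments restrict to exactly the encodings of triples $(h_1,h_2,h_3)$ of half-edges that sit at a common vertex. The three half-edges need not be distinct.

Let $\Gamma=\Gamma(\Phi)$ have vertex set $V$ and $k$ cells. Let $V_i$ be the set of literal vertices of group $i$, and let $X_i(h)\subseteq V_i$ be the set of $4m+1$ literals that encodes $h$. The *parts* of $V$ are $V_1,V_2,V_3$ and each of the remaining cells. We need two kinds of subsets of $V_i$:

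1. sets with one literal of each address variable;
2. sets with one literal of each address variable except the first, together with both $\beta_i$ and $\neg\beta_i$.

For each part $\Pi$ fix a set $T_\Pi\subseteq\Pi$. It is a set of the second kind if $\Pi=V_i$, and a singleton otherwise. The union $T$ of these sets has $k$ elements. The *anchors* are $T$, all singletons of $V$, and all sets of the two kinds. Consider the following conditions on a matroid $N$ on $V$:

- (N1) All anchors are independent.
- (N2) $T_\Pi+v$ is dependent for every part $\Pi$ and every $v\in\Pi\setminus T_\Pi$.
- (N3) Every full stable set of $\Gamma$ is dependent.

The *nullity* of $U\subseteq V$ is $|U|-r_N(U)$.

**Lemma 10.** *If some matroid satisfies (N1)–(N3), then $\Delta$ is 3-colorable. If $\Delta$ is 3-colorable, then some matroid of rank $k$ satisfies (N1)–(N3), gives every full stable set nullity exactly one, and gives every stable set nullity at most three.*

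*Proof.* Let $N$ satisfy (N1)–(N3). Each part $\Pi$ has rank $|T_\Pi|$, and $T$ is independent. So $N$ is the direct sum of its restrictions to the parts. By (N3), whenever $h_1,h_2,h_3$ sit at a common vertex, some $X_i(h_i)$ is dependent.

It follows that each vertex $u$ has a color $i$ such that $X_i(h)$ is dependent for *all* half-edges $h$ at $u$. Otherwise we could choose a counterexample $h_i$ for each $i$. Give $u$ such a color.

Suppose that both ends of an edge $u_0u_1$ receive color $i$. Then $X_i(u_0,u_1,0)$ and $X_i(u_0,u_1,1)$ are dependent. Their intersection is an anchor of size $4m$, so it spans $\beta_i$ and $\neg\beta_i$. Their union therefore has rank $4m$. But the union includes an anchor of size $4m+1$, a contradiction.

Conversely, fix a proper coloring. Distinct half-edges at vertices of color $i$ have distinct addresses. So the corresponding sets $X_i(h)$ pairwise share at most $4m-1$ elements. By the standard construction of sparse paving matroids (Knuth, 1974), there is a matroid of rank $4m+1$ on $V_i$ whose only dependent sets of size at most $4m+1$ are these sets.

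Let $N$ be the direct sum of these three matroids and of uniform matroids of rank one on the other parts. It has rank $k$ and satisfies (N1) and (N2). A stable set has nullity at most one in each $V_i$ and zero in the other parts. A full stable set encodes three half-edges at one vertex $u$, and $X_i(h_i)$ is dependent exactly when $i$ is the color of $u$. So its nullity is one. ∎

### 4.3 | Turning dependence into independence

Condition (N3) cannot be listed, because there may be exponentially many full stable sets. We enlarge the ground set so that it follows from an independence requirement.

Extend each $v\in V$ by two new elements to a block $A_v$ of size three, and write $A(U)=\bigcup_{v\in U}A_v$. Take two disjoint sets $Z,Z'$ of $2k$ new elements each, and fix $z'\in Z'$. Put

$$Q=A(V)\cup Z\cup Z',\qquad Y=Z+z'.$$

Suppose that, in a matroid $M$ on $Q$, both $Z+v$ and $Z'+v$ span $A_v$ for every $v$. Let $|U|=k$, and suppose that $Y\cup U$ is independent. The sets $Z\cup A(U)$ and $Z'\cup A(U)$ have rank at most $3k$ each, and their union has rank at least $3k+1$. Submodularity gives

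$$r_M(A(U))\le3k-1<|A(U)|.\tag{4}$$

Thus requiring $A(U)$ to be independent forces $U$ to be dependent in $M/Y$. The next lemma shows that this mechanism can be built around an arbitrary loopless matroid.

**Lemma 11.** *For every loopless matroid $N$ of rank $k$ on $V$, there is a matroid $M$ on $Q$ with the following properties.*

(a) *For every $v\in V$, the sets $Z+v$ and $Z'+v$ are independent and span $A_v$.*

(b) *For $U\subseteq V$, the set $Y\cup U$ is independent in $M$ if and only if $U$ is independent in $N$.*

(c) *The set $A(U)$ is independent in $M$ if $|U|=k$ and $U$ has nullity one in $N$, or if $|U|<k$ and $U$ has nullity at most three in $N$.*

The proof is in Appendix A.1.

*Proof of Theorem 8.* Form a specification on $Q$. The list $\mathcal D$ consists of:

- $Z+v+a$ and $Z'+v+a$, for $v\in V$ and $a\in A_v\setminus\{v\}$;
- $Y\cup T_\Pi\cup\{v\}$, for each part $\Pi$ and each $v\in\Pi\setminus T_\Pi$.

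The sets required to be independent are:

- $Z+v$ and $Z'+v$, for $v\in V$;
- $Y\cup U$, for every anchor $U$;
- $A(S)$, for every stable set $S$ of $\Gamma$.

Polynomially many graphs express exactly these requirements. A single set is expressed by an edgeless graph. For each group $i$ and each of the two kinds of anchors, use a matching on the relevant address literals, with the fixed elements as isolated vertices. For the last requirement, replace each vertex $v$ of $\Gamma$ by the three nonadjacent twins in $A_v$. These graphs cover $Q$.

If $M$ is a solution, then the restriction of $M/Y$ to $V$ satisfies (N1) and (N2). By (4), it also satisfies (N3). So $\Delta$ is 3-colorable by Lemma 10.

If $\Delta$ is 3-colorable, apply Lemma 11 to the matroid from Lemma 10. A stable set of $\Gamma$ is either full or has fewer than $k$ elements, so properties (a)–(c) show that $M$ is a solution. Lemma 9 completes the reduction for both decision problems. ∎

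## 5 | APPLICATIONS

### 5.1 | Independence oracles for inner systems

Running greedy on $\mathcal J$ requires only an independence oracle for $\mathcal J$. One might hope that a good oracle is available whenever an improvement is known to exist. This is false.

**Corollary 12.** *There are systems $\mathcal I_1,\mathcal I_2,\dots$ with circuits of size at most three, where $\mathcal I_\ell$ is constructible in time polynomial in $\ell$ and $\omega^*(\mathcal I_\ell)>q(\mathcal I_\ell)$, with the following property. For any inner systems $\mathcal J_\ell$ with $\omega(\mathcal J_\ell)>q(\mathcal I_\ell)$, no algorithm decides membership in $\mathcal J_\ell$ in time polynomial in $\ell$. Unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$, no networks of polynomial size do so either.*

*Proof.* Take an EXPTIME-complete language $\Lambda$ and alternating polynomial-space machines for $\Lambda$ and its complement. Form one path system from the configurations of both machines on all inputs of length $\ell$. Let $s_x$ and $\bar s_x$ be their initial configurations on input $x$. Add a new target $t$ and the triples $(t,s_x,\bar s_x)$.

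Exactly one of $s_x,\bar s_x$ is accessible, so $t$ is not accessible. The system $\mathcal I_\ell$ constructed in Section 3.2 therefore has $\omega^*>q$. By (2) and Lemma 6, the set

$$K=\{u:u^i+z\notin\mathcal J_\ell\text{ for }i=1,2,3\}$$

is closed and omits $t$. It contains the accessible one of $s_x,\bar s_x$, and hence not the other. So $x\in\Lambda$ if and only if $s_x\in K$, which three membership queries decide. Both claims follow, the first because $\mathrm P\ne\mathrm{EXPTIME}$. ∎

### 5.2 | Integer programs for the substitutability index

The integer program of de Vries and Vohra (2020) has a variable for every subset of $E$. No compact formulation can replace it.

**Corollary 13.** *No polynomial-time algorithm converts the list of circuits of $\mathcal I$ into a mixed-integer linear maximization problem with optimal value $\mu^*(\mathcal I)$. Moreover, $\mu^*$ is computable from that list in exponential time if and only if $\mathrm{EXPTIME}=\mathrm{NEXPTIME}$.*

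*Proof.* Such a conversion would put the problem $\mu^*(\mathcal I)\ge c$ in NP. This contradicts Theorem 8, since $\mathrm{NP}\ne\mathrm{NEXPTIME}$ by the nondeterministic time hierarchy theorem (Cook, 1973). The second statement follows from Theorem 8 because $\mu^*$ has only $O(n^2)$ possible values. ∎

## 6 | CONCLUSION

For systems given by their circuits, recognizing when inner approximation improves on greedy is EXPTIME-complete, and recognizing when a matroid suffices is NEXPTIME-complete. Allowing all inner independence systems thus has a computational benefit besides the better guarantee: there is a canonical best one, and peeling finds it in singly exponential time.

Three questions remain open. Our reductions establish only inverse-polynomial relative gaps, and we do not know whether constant-factor approximation is equally hard. Theorem 8 uses large circuits, and we do not know whether it holds for circuits of bounded size. Finally, we have not treated systems given by their lists of bases.

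## APPENDIX A

### A.1 | Omitted arguments

The construction below defines a rank function by a minimum over sets with capacities, as in the theory of cyclic flats (Bonin & de Mier, 2008). Making unions of blocks dependent by default, and releasing selected ones, is reminiscent of the oracle lower bound for matroid parity (Jensen & Korte, 1982).

*Proof of Lemma 11.* Let $\mathcal F$ consist of $\emptyset$, with capacity $\kappa(\emptyset)=0$, and the following sets.

| Type | Set $F$ | Range of $U$ | Capacity $\kappa(F)$ |
|---|---|---|---|
| 1 | $Z\cup Z'\cup A(U)$ | $U\subseteq V$ | $2k+1+r_N(U)$ |
| 2 | $Z\cup A(U)$ or $Z'\cup A(U)$ | $U\subseteq V$ | $2k+\lvert U\rvert$ |
| 3 | $A(U)$ | $U$ a basis of $N$ | $3k-1$ |

For $S\subseteq Q$ define

$$f(S)=\min_{F\in\mathcal F}\bigl(\kappa(F)+|S\setminus F|\bigr).$$

The function $f$ is integral and monotone. It satisfies $0\le f(S)\le|S|$ and $f(S)\le f(S')+|S\setminus S'|$. For all sets $S,S',F,F'$, an elementwise count gives

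$$|S\setminus F|+|S'\setminus F'|\ge|(S\cup S')\setminus(F\cup F')|+|(S\cap S')\setminus(F\cap F')|.$$

Hence $f$ is submodular, and so a matroid rank function, once we prove

$$f(F\cup F')+f(F\cap F')\le\kappa(F)+\kappa(F')\qquad\text{for all }F,F'\in\mathcal F.\tag{5}$$

This is clear for nested pairs. For the other pairs, let $U,U'\subseteq V$ be the sets underlying $F,F'$, and put $W=U\cap U'$ and $j=|W|$.

*Both sets have type 1.* Then (5) follows from the submodularity of $r_N$.

*$F$ has type 1 and $F'$ has type 2.* The union has type 1 and the intersection has type 2. Use $r_N(U\cup U')\le r_N(U)+|U'|-j$.

*Both sets have type 2 and contain the same one of $Z,Z'$.* The union and the intersection have type 2, and their capacities sum to $\kappa(F)+\kappa(F')$.

*Both sets have type 2, one containing $Z$ and the other $Z'$.* The union has type 1 and the intersection is $A(W)$. Since $r_N(U\cup U')\le r_N(W)+|U|+|U'|-2j$, it suffices to show that

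$$r_N(W)+f(A(W))\le2k-1+2j.$$

There are three possibilities.

- If $j<k$, the left side is at most $4j\le2k-2+2j$.
- If $W$ is a basis, it is at most $k+(3k-1)$, by type 3.
- If $W$ is dependent, it is at most $(j-1)+(2k+j)$, by type 2.

*$F$ has type 3.* The pair is not nested, so $j\le k-1$. Also $f(F\cap F')\le3j$. If $F'$ has type 1 or 2, then $F\cup F'$ has the same type and capacity at most $\kappa(F')+k-j$. The left side of (5) is then at most

$$\kappa(F')+k+2j\le\kappa(F')+3k-2.$$

If $F'$ has type 3, use $f(Q)\le3k+1$. The left side is then at most $(3k+1)+3(k-1)=2(3k-1)$.

This proves (5). Let $M$ be the matroid with rank function $f$. A set $I$ is independent in $M$ exactly when $|I\cap F|\le\kappa(F)$ for all $F\in\mathcal F$. In the following checks, $U'$ is the set underlying $F$, and $j=|U\cap U'|$.

(b) If $U$ is dependent in $N$, then $Y\cup U$ violates the type 1 constraint with $U'=U$. If $U$ is independent, then $j\le r_N(U')\le\min\{|U'|,k\}$. The set $Y\cup U$ has $2k+1+j$ elements in a set of type 1, at most $2k+j$ in a set of type 2, and $j$ in a set of type 3. All capacities are respected.

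(a) Since $N$ has no loops, (b) shows that $Z+v$ is independent. Type 2 gives $f(Z\cup A_v)\le2k+1$, so $Z+v$ spans $A_v$. The construction is symmetric in $Z$ and $Z'$.

(c) The set $A(U)$ has $3j$ elements in $F$, and $j\le k$. Type 2 is respected because $3j\le2k+|U'|$. Type 3 is respected because $U$ includes no basis, so that $j\le k-1$. For type 1, let $\eta$ be the nullity of $U$. Then

$$\kappa(F)\ge2k+1+r_N(U\cap U')\ge2k+1+j-\eta.$$

This is at least $3j$ if $\eta=1$ and $j\le k$, and also if $\eta\le3$ and $j\le k-1$. ∎
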